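# Weakly supervised causal representations are identifiable but not stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairs of observations taken before and after unknown interventions identify a latent causal model, provided that their distribution is matched exactly. We determine what an almost exact match in total variation identifies. Up to vanishing error, the representations that fit are exactly those obtained by cutting each noise axis into intervals and reordering them. Noise variables, intervention targets and ancestor relations survive a small misfit, but a causal variable survives only if it has no parents. An edge $i\to j$ survives for all mechanisms if and only if every other parent of $j$ is an ancestor of $i$. A Lipschitz bound $L$ on the encoder restores the causal variables: for models with bounded density ratios, the worst-case error of a non-root variable at distance $\varepsilon$ has the exact order $\min\{1,\varepsilon+L^2\varepsilon^2\}$.

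## 1 Introduction

Identifiability theorems are the usual justification for calling a learned representation causal. Brehmer, de Haan, Lippe and Cohen [1] proved one that needs no labels and no parametric form. If two latent causal models (LCMs) with real-valued variables generate the same distribution of pre- and post-intervention pairs, then they have the same causal variables and the same graph. They also showed that this fails for circle-valued variables, where $z_2$ can be exchanged for $z_2-z_1$.

A trained model matches the data only approximately, and a circle differs from an interval only by one cut. This suggests a question. Can a real-valued model imitate the circular counterexample by hiding the cut in a region of small probability? More generally, which parts of an LCM does an almost perfect fit determine?

In this work, we show that the cut can be hidden in every LCM that has an edge, and that repeated cutting accounts for the entire ambiguity of the representation (Theorem 1). The competing models satisfy all the assumptions of the identifiability theorem, including faithfulness. We then sort the parts of an LCM into stable and unstable ones (Theorem 2). The noise encodings, which Ref. [1] introduced to ease optimization, are always stable. A causal variable with a parent never is. Causal directions are stable, but direct edges need not be: a collider can be a limit of chains.

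Finally, we determine how much regularity prevents these failures (Theorem 3). Hiding a cut at a cost $\varepsilon$ in fit requires an encoder with Lipschitz constant of order $1/\varepsilon$. We give matching upper and lower bounds on the error at every level of fit and regularity.

## 2 Related work

Identifiability from *paired observations* was established by Locatello et al. [2] for independent factors and by Brehmer et al. [1] for causal models. Li et al. [3] treat arbitrary target sets, and Cao et al. [4] show that logarithmically many paired environments suffice. Von Kügelgen et al. [5] treat unpaired environments. These identifiability theorems assume exact equality of distributions. Cao et al. also give accuracy guarantees on compact model classes and finite-sample guarantees in a parametric family. Lee et al. [6] give finite-sample guarantees for linear models. Our starting point, Eq. (1), is implicit in the prior of Ref. [1] and explicit in Ref. [4].

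On *approximate identifiability*, the closest work is that of Nielsen et al. [7]. They show that softmax models can be close in KL divergence and have dissimilar embeddings, and they propose a distance that avoids this. Positive results under geometric conditions on the decoder appear in Refs. [8, 9]. For observed variables, weak or nearly cancelling effects are known to obstruct uniformly consistent causal inference [10]. The instability of variables that we find needs neither. To our knowledge, the set of almost-fitting representations and the sharp modulus of continuity have not previously been determined for LCMs.

We borrow several *techniques*. Approximating permutations of cubes by diffeomorphisms is classical [11, 12]. Our rectangle argument uses the square property of Cartesian products of graphs [13]. We obtain faithfulness from a theorem of Meek [14] by interpolating conditionals, as in Ref. [15]. One step adapts the fact that conditional independence is closed in total variation [16].

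## 3 Stability of latent causal models under weak supervision

We state the results and the main ideas here. Complete proofs are in Appendix A.

### 3.1 Setup

We consider the LCMs of Ref. [1] with $n\ge2$ real-valued variables and all atomic, perfect interventions. We take mechanisms and decoders to be $C^1$, and noise and intervention distributions to have positive continuous densities.

Transform each noise variable by its distribution function, and each causal variable by the distribution function of its intervention. Reflect the noise where a mechanism is decreasing. These elementwise reparameterizations lead to the following normal form on the cube $Q=(0,1)^n$.

**Definition 1 (LCM in normal form).** An LCM $\mathcal M$ consists of

- a DAG $\mathcal G$ and $C^1$ mechanisms $z_j=f_j(e_j;z_{\mathrm{pa}_j})$, each an increasing diffeomorphism of $(0,1)$ in $e_j$, whose solution $z=s(e)$ is faithful to $\mathcal G$ when $e$ is uniform on $Q$;
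- a decoder $g$, which is a diffeomorphism from $Q$ onto the data manifold $\mathcal X$;
- target probabilities $\pi_0,\dots,\pi_n>0$.

To generate a pair $(x,\tilde x)\sim P$, draw $e$ uniformly, draw $I\sim\pi$ independently, and put $x=g(s(e))$. If $I=0$, put $\tilde x=x$. If $I=j$, replace $z_j$ by an independent uniform value, recompute its descendants with the same noise, and decode.

We regard $e$ and $z$ as functions of $x$ and write $\tilde e=e(\tilde x)$. Let $r_j=\partial s_j/\partial e_j$. An intervention on $j$ preserves $e_{\setminus j}$ and draws $\tilde e_j$ from the density $r_j(\cdot,e_{\setminus j})$. Therefore

$$z_j=\int_0^1\mathbf 1[t<e_j]\,r_j(t,e_{\setminus j})\,dt=P(\tilde e_j<e_j\mid x,\,I=j).\tag{1}$$

In words, a causal variable is the probability that intervening on it lowers its noise encoding. It thus depends on how the noise axis is ordered.

The function $r_j$ is also the ratio of the interventional to the observational density. We measure its tails by

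$$\omega(\delta)=\inf_{K\ge1}\Big\{K\delta+\max_j\int_Q(r_j-K)_+\Big\}.$$

An event of Lebesgue measure $\delta$ has probability at most $\omega(\delta)$ under $r_j$. We always have $\delta\le\omega(\delta)$ and $\omega(\delta)\to0$ as $\delta\to0$. If all $r_j\le K$, then $\omega(\delta)\le K\delta$.

We fix a true model $\mathcal M$ and compare it with models $\mathcal M'$ that have the same $n$ and $\mathcal X$, using

$$d(\mathcal M,\mathcal M')=\sup_A|P(A)-P'(A)|.$$

The two noise encodings are related by a diffeomorphism $\varphi$ of $Q$, with $e'=\varphi(e)$. The target inferred by $\mathcal M'$ is a function $I'$ of the pair. It equals $0$ if $x=\tilde x$, equals $k$ if exactly the coordinate $e'_k$ changes, and equals $*$ otherwise. We *align* $\mathcal M'$ by labelling its variables so as to maximize $P(I'=I)$.

Expectations are taken under $\mathcal M$ unless stated otherwise. The letter $C$ denotes constants that depend only on $n$ and $\min_{j\ge1}\pi_j$ and may change from line to line.

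**Definition 2 (Shuffle).** A shuffle is a map $h(e)=(h_1(e_1),\dots,h_n(e_n))$ in which, for some $m$, each $h_j$ permutes the $m$ equal subintervals of $(0,1)$ by translations. We ignore their endpoints. The *shuffled causal variables* are

$$z_j^h=\int_0^1\mathbf 1[h_j(t)<h_j(e_j)]\,r_j(t,e_{\setminus j})\,dt.$$

A shuffle acts elementwise on the noise, but not on the causal variables. The single cut $h_j(t)=t-c\bmod1$, with $c$ rational, gives

$$z_j^h=z_j-f_j(c;z_{\mathrm{pa}_j})\bmod 1.\tag{2}$$

### 3.2 Approximate identifiability result

**Theorem 1 (Almost-fitting models are shuffles).** *Let $\mathcal M$ be an LCM and $\varepsilon>0$.*

1. *For every shuffle $h$ there is an LCM $\mathcal M'$ with $d(\mathcal M,\mathcal M')\le\varepsilon$ such that, for all $j$,*
$$\mathbb E|e'_j-h_j(e_j)|\le\varepsilon,\qquad \mathbb E|z'_j-z^h_j|\le\varepsilon.$$
2. *For every LCM $\mathcal M'$ with $d(\mathcal M,\mathcal M')\le\varepsilon$ there is a shuffle $h$ such that, for all $j$,*
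$$\mathbb E|e'_j-h_j(e_j)|\le C\varepsilon,\qquad \mathbb E|z'_j-z^h_j|\le2\omega(C\varepsilon).$$

The proof has three main steps.

1. A shuffle permutes small cubes in $Q$. In dimension at least two, cubes can be moved around one another, so a diffeomorphism can realize the shuffle outside thin gaps. The data rarely fall into these gaps.
2. Conversely, if $\mathcal M'$ fits well, then $\varphi$ sends most of a typical axis-parallel line into an axis-parallel line. Random rectangles show that the directions are consistent. Hence $\varphi$ is elementwise outside a small set.
3. This elementwise map may reorder each noise axis. Once the new order is given, Eq. (1) determines the new causal variables.

**Example 1 (Linear Gaussian model).** Let $y_1,\xi$ be independent standard normals, let $y_2=y_1+\sigma\xi$, and let the interventions be standard normal. In normal form, $f_2(\frac12;z_1)=z_1$. Cutting the second noise axis at its median gives the representation

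$$(z_1,\;z_2-z_1\bmod1).$$

This is the map in the circular counterexample of Ref. [1], and real-valued models with arbitrarily good fit approach it. As $\sigma\to0$, its second coordinate tends to $\mathbf 1[\xi<0]$, which is asymptotically independent of $z_2$.

### 3.3 Stable and unstable structure

**Definition 3 (Stability).** Let

$$\operatorname{err}_j(\mathcal M')=\min_k\,\inf_\phi\,\mathbb E|z'_k-\phi(z_j)|,$$

where $\phi$ ranges over all measurable functions. The variable $z_j$ is *stable* if $\operatorname{err}_j(\mathcal M')\to0$ whenever $d(\mathcal M,\mathcal M')\to0$. An edge or ancestor relation of $\mathcal G$ is *stable* if it is present in every aligned $\mathcal M'$ that is sufficiently close to $\mathcal M$.

The requirement on variables is lenient: it allows any relabelling and any elementwise transformation, continuous or not.

**Theorem 2 (What survives a small misfit).** *Let $\mathcal M$ be an LCM.*

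1. *If $d(\mathcal M,\mathcal M')\le\varepsilon$, then outside an event of probability $C\varepsilon$ we have $I'=I$, and each $e'_j$ is an injective function of $e_j$.*
2. *A causal variable is stable if and only if it has no parents.*
3. *Every ancestor relation is stable.*
4. *An edge $i\to j$ is stable if the averaged mechanism*
$$\int f_j(c;z_{\mathrm{pa}_j})\,dz_{\mathrm{pa}_j\setminus(\mathrm{anc}_i\cup\{i\})}\tag{3}$$
*depends on $z_i$ for some $c$. This always holds if every other parent of $j$ is an ancestor of $i$.*
5. *Conversely, let $i\to j$ be an edge of a DAG in which some other parent of $j$ is not an ancestor of $i$. Then there is an LCM with this graph in which the edge is unstable.*

The graph alone therefore protects at most one edge into each node. The construction for part 5 exhibits a faithful collider $1\to3\leftarrow2$ as a limit of chains $1\to2\to3$. It also exhibits a complete graph on three nodes as a limit of such chains. For that model, minimizing $d$ plus any positive penalty on the number of edges prefers a wrong graph.

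Part 2 has a consequence of Bahadur–Savage type [17]. If $j$ has a parent, then for some $\delta>0$ the hypothesis $\{\mathcal M':\operatorname{err}_j(\mathcal M')\ge\delta\}$ contains models arbitrarily close to $\mathcal M$. The laws of $N$ independent pairs differ by at most $Nd$ in total variation. Any test of this hypothesis therefore has power at $\mathcal M$ no greater than its level. Even if we are handed the true feature $z_j(x)$, no finite sample can confirm that it is close to a causal variable.

## 4 Latent causal models with Lipschitz encoders

The models in Theorem 1 stretch thin regions of the data manifold. We now limit this stretching by requiring $\varphi$ to be $L$-Lipschitz. For instance, $L$ can be the product of the Lipschitz constants of the true generator $g\circ s$ and of the learned noise encoder.

**Theorem 3 (Sharp modulus of continuity).** *Let $0<\varepsilon\le1$ and $L\ge1$. Let $\mathcal N(\varepsilon,L)$ be the set of LCMs with $d(\mathcal M,\mathcal M')\le\varepsilon$ and $L$-Lipschitz $\varphi$.*

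1. *For every $\mathcal M'\in\mathcal N(\varepsilon,L)$ and every $j$,*
$$\min\big\{\mathbb E|z'_j-z_j|,\ \mathbb E|z'_j-(1-z_j)|\big\}\le2\omega(C\varepsilon+CL^2\varepsilon^2).$$
2. *Suppose that $1/K\le r_k\le K$ for all $k$, and that $j$ has a parent. Then, up to positive constants depending only on $\mathcal M$,*
$$\sup_{\mathcal M'\in\mathcal N(\varepsilon,L)}\operatorname{err}_j(\mathcal M')\ \asymp\ \min\{1,\ \varepsilon+L^2\varepsilon^2\}.$$
*The lower bound persists if $\varphi^{-1}$ must also be $L$-Lipschitz.*

The square has a simple origin. Along a typical line, the learned noise coordinate is injective outside a set of length $O(\varepsilon)$. That set covers only $O(L\varepsilon)$ of the learned axis. Two points can be put in the wrong order only if *both* land in this covered part. For the lower bound, we swap two adjacent noise intervals of length proportional to $L\varepsilon$.

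## 5 Discussion

The identifiability of LCMs combines two kinds of information. The data show which noise coordinate an intervention changes, and how it is redistributed. Continuity of the model supplies the order on each noise axis. A small misfit preserves the first kind of information and can destroy the second. By Eq. (1), a causal variable with parents needs both.

This gives a statistical reason to build models around noise encodings, as the implicit LCMs of Ref. [1] do. It also shows what a good fit can establish: it supports the inferred targets and rules out reversed causal directions. To support the causal variables uniformly, the misfit must also be small compared with the reciprocal of the encoder's Lipschitz constant.

Our results concern all models that fit well. We have not run experiments, and we do not claim that a particular optimizer finds the shuffled ones. Appendix B discusses the remaining limitations.

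# Appendices

Appendix A proves five auxiliary lemmas and then the three theorems. Appendix B discusses the assumptions.

## A Proofs

### A.1 Structure of nearby models

**Lemma 1 (Alignment).** *Let $d(\mathcal M,\mathcal M')\le\varepsilon$. Then $P(I'\ne I)\le C\varepsilon$. Moreover, there are a point $e^*\in Q$ and Borel sets $E_j\subseteq(0,1)$ such that $a_j(t)=\varphi_j(t,e^*_{\setminus j})$ is injective on $E_j$, and*

$$\Omega=\Big\{e\in\prod_jE_j:\ \varphi_j(e)=a_j(e_j)\text{ for all }j\Big\}$$

*has measure at least $1-C\varepsilon$.*

*Proof.* We may assume that $\varepsilon$ is small, since otherwise the claims are trivial after enlarging $C$. We start from an arbitrary labelling of $\mathcal M'$. A *line* means an axis-parallel line in $Q$, and $\lambda_i(e)$ is the line through $e$ in direction $i$.

**Step 1: Lines map to lines.** On a line $\lambda$ in direction $i$, let $\mu$ be the uniform distribution and let $\nu$ have density $r_i$. Let $\eta(\lambda)$ be the $\mu\otimes\nu$-probability that the images of two points under $\varphi$ lie on no common line. Since $P'(I'=*)=0$,

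$$\sum_{i\ge1}\pi_i\,\mathbb E\,\eta(\lambda_i(e))=P(I'=*)\le\varepsilon.\tag{4}$$

For a line $\Lambda$, let $\mu_\Lambda$ and $\nu_\Lambda$ be the masses of $\lambda\cap\varphi^{-1}(\Lambda)$. Two such sets share at most one point, and $\mu,\nu$ have no atoms. Hence

$$\sum_\Lambda\mu_\Lambda\le1,\qquad\sum_\Lambda\nu_\Lambda\le1,\qquad\sum_\Lambda\mu_\Lambda\nu_\Lambda=1-\eta(\lambda).$$

Some $\Lambda$ therefore has $\mu_\Lambda\ge1-\eta(\lambda)$. The other terms of the last sum total at most $\eta(\lambda)$, so $\nu_\Lambda\ge1-2\eta(\lambda)$.

Call $\Lambda$ the *image line* of $\lambda$ if $\mu_\Lambda>1/2$. There is at most one. The points of $\lambda$ that are not mapped into its image line have mass at most $2\eta(\lambda)$ under both $\mu$ and $\nu$. This remains true if there is no image line, because then $\eta(\lambda)\ge1/2$.

Call $e$ *good* if $\varphi(e)$ lies on the image line of $\lambda_i(e)$ for every $i$. By (4), a uniform point is good with probability at least $1-C\varepsilon$.

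**Step 2: Directions are consistent.** Let $k_i(e)$ be the direction of the image line of $\lambda_i(e)$, or $0$ if there is none. It does not depend on $e_i$.

For $l\ne i$, resample $e_i$ and $e_l$ to obtain a rectangle. Each vertex is uniform, so all four are good with probability at least $1-C\varepsilon$. Their images are then four distinct points, and consecutive ones differ in exactly one coordinate. Each coordinate that changes around this cycle must change at least twice. The cyclic pattern $\alpha\alpha\beta\beta$ with $\alpha\neq\beta$ would make two opposite vertices coincide. In the remaining patterns, $\alpha\alpha\alpha\alpha$ and $\alpha\beta\alpha\beta$, opposite sides have the same direction.

Thus resampling one coordinate changes $k_i$ with probability at most $C\varepsilon$. Resampling all coordinates in turn, two independent points have the same vector $k$ with probability at least $1-C\varepsilon$. So $k(e)$ equals a fixed vector $\psi$ with probability at least $1-C\varepsilon$.

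Call $e$ *regular* if it is good and $k(e)=\psi$. If two regular points differ exactly in coordinate $i$, then their images differ exactly in coordinate $\psi_i$.

**Step 3: The map is elementwise.** Let $e,e^*$ be independent and uniform, and pass from one to the other coordinate by coordinate. All points on this path are regular with probability at least $1-C\varepsilon>0$. If an index $j$ did not occur in $\psi$, we would have $\varphi_j(e)=\varphi_j(e^*)$ on this event. That is impossible, since the level sets of $\varphi_j$ are null. So $\psi$ is a permutation, and we relabel $\mathcal M'$ to make it the identity.

Suppose that $I=i$, that $e$ is regular, and that $\tilde e$ is mapped into the image line of $\lambda_i(e)$. Then $I'=i$. Step 1 therefore gives $P(I'\ne I)\le C\varepsilon$. Any other labelling errs with probability at least $\min_{j\geq1}\pi_j-C\varepsilon$, so ours is the aligned one.

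Finally, with probability at least $1-C\varepsilon$, the coordinatewise paths from $e$ to $(e_j,e^*_{\setminus j})$ consist of regular points for all $j$. Fix an $e^*$ for which this holds on a set of $e$ of measure at least $1-C\varepsilon$. Put $E_j=\{t:(t,e^*_{\setminus j})\text{ is regular}\}$. The last sentence of Step 2 shows that $a_j$ is injective on $E_j$ and that this set of $e$ is contained in $\Omega$. ∎

Two consequences will be used repeatedly. First, $|\pi'_j-\pi_j|\le C\varepsilon$. Second, since $e'_j$ is uniform under $P'$,

$$\text{the law of }a_j(e_j)\text{ is within }C\varepsilon\text{ of uniform in total variation.}\tag{5}$$

For measurable $a,b:(0,1)\to\mathbb R$, let $\operatorname{inv}(a,b)$ be the measure of the set of $(t,t')$ with $\mathbf 1[a(t)<a(t')]\ne\mathbf 1[b(t)<b(t')]$. Define $z_j^b$ as in Definition 2, with $b$ in place of $h_j$.

**Lemma 2 (The order determines the variable).** *In the setting of Lemma 1,*

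$$\mathbb E|z'_j-z_j^b|\le2\,\omega\big(C\varepsilon+\operatorname{inv}(a_j,b)\big).$$

*Proof.* Consider the events $A=\{\tilde e'_j<e'_j\}$ and $A_b=\{I=j,\ b(\tilde e_j)<b(e_j)\}$. By (1) and the definition of $z^b_j$,

$$P'(A\mid x)=\pi'_jz'_j,\qquad P(A_b\mid x)=\pi_jz_j^b.$$

Integrating separately over the $x$ where the difference is positive and negative gives $\mathbb E|P'(A\mid x)-P(A\mid x)|\le4\varepsilon$.

If $I'=I\ne j$, neither event occurs. If $I=j$, the events agree unless $e\notin\Omega$, or $\tilde e\notin\Omega$, or $a_j$ and $b$ order $(\tilde e_j,e_j)$ differently. These exceptions form a set of $(e,\tilde e_j)$ of Lebesgue measure at most $\delta=C\varepsilon+\operatorname{inv}(a_j,b)$. Given $I=j$, the density of $(e,\tilde e_j)$ is $r_j(\tilde e_j,e_{\setminus j})$. Hence

$$P(A\triangle A_b)\le C\varepsilon+\pi_j\omega(\delta).$$

Combining these estimates with $|\pi'_j-\pi_j|\le C\varepsilon$ gives $\mathbb E|z'_j-z_j^b|\le C\varepsilon+\omega(\delta)$. The claim follows because $\omega$ is nondecreasing and $\omega(t)\ge t$. ∎

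### A.2 Construction of nearby models

**Lemma 3 (Moving cubes).** *Tile an open box in $\mathbb R^n$, $n\ge2$, by congruent cubes, and fix a permutation of the cubes by translations. There is a constant $C_0$, unchanged by rescaling the box, with the following property. For each $\eta\in(0,\frac12]$ there is a $C^\infty$ diffeomorphism $\Phi$ of the box such that*

- *$\Phi$ is the identity near the boundary;*
- *$\Phi$ agrees with the permutation on each cube shrunk about its centre by the factor $1-\eta$;*
- *$\Phi$ and $\Phi^{-1}$ are $C_0/\eta$-Lipschitz.*

*Proof.* Finitely many points do not disconnect the box. Using one spare position, we can therefore carry the centres to their destinations one at a time, along polygonal paths that avoid the other centres. Traverse each segment by the flow of a compactly supported vector field that is constant near the segment and zero near the other centres. The composite $\Psi$ is a translation near each centre. It thus realizes the permutation on the cubes shrunk by some fixed factor $\sigma\le1/4$.

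Choose an odd, smooth, increasing bijection $\alpha$ of $[-1,1]$ with $\alpha(t)=\sigma t/(1-\eta)$ for $|t|\le1-\eta$, with $\alpha(t)=t$ near $\pm1$, and with $\sigma\le\alpha'\le2/\eta$. Let $S$ act on each cube by a rescaled copy of $\alpha$ in every coordinate. Then $\Phi=S^{-1}\circ\Psi\circ S$ has the first two properties. The third holds because $S$ is $2/\eta$-Lipschitz and $S^{-1}$ is $1/\sigma$-Lipschitz. ∎

The shrunken cubes miss at most a fraction $n\eta$ of the box.

Number the variables in a topological order of $\mathcal G$. A *rough model* is a tuple $\rho$ of nonnegative Borel functions on $Q$ such that $\rho_k(u)$ depends only on $u_1,\dots,u_k$ and integrates to one in $u_k$. Its solution is

$$s^\rho_k(u)=\int_0^{u_k}\rho_k(t,u_{\setminus k})\,dt.$$

We call $\rho$ *bounded* if all $\rho_k$ lie between two positive constants. In that case $s^\rho$ is a bijection, and for uniform $u$ the vector $z=s^\rho(u)$ has the conditional densities

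$$p_k(z_k\mid z_{<k})=1/\rho_k\big((s^\rho)^{-1}(z)\big).$$

Let $\mathcal H$ be a DAG compatible with the order. We call $\rho$ *Markov to $\mathcal H$* if each $p_k$ depends only on $z_k$ and its parents in $\mathcal H$.

**Lemma 4 (Smoothing).** *A bounded rough model that is Markov to $\mathcal H$ is an $L^1$-limit of tuples $r'$ that come from $C^\infty$ mechanisms faithful to $\mathcal H$. Every rough model is such a limit when $\mathcal H$ is the complete DAG.*

*Proof.* **Step 1: It suffices to approximate the conditionals.** Suppose that conditional densities $p'_k$ converge to $p_k$ in $L^1(Q)$ and stay between fixed positive constants. The components of an inverse solution are conditional distribution functions, so $s'^{-1}\to(s^\rho)^{-1}$ in $L^1$. All these inverse maps push Lebesgue measure to uniformly bounded densities. Approximating $\rho_k$ in $L^1$ by continuous functions therefore shows that $\rho_k\circ s'^{-1}\to1/p_k$ in $L^1$. Hence

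$$\|r'_k-\rho_k\|_1=\int_Q\big|1/p'_k-\rho_k\circ s'^{-1}\big|\prod_lp'_l\;dz\longrightarrow0.$$

By mollifying and renormalizing, we may thus assume that each $p_k(z_k\mid z_{\mathrm{pa}_k})$ is smooth and positive on the closed cube.

**Step 2: Faithfulness.** For every DAG there is a strictly positive distribution on $\{0,1\}^n$ that is Markov and faithful to it [14]. Take one for $\mathcal H$, with conditionals $\theta_k$. For each $k$, choose disjoint closed intervals $J_{k,0},J_{k,1}\subset(0,1)$ and smooth probability densities $\beta_{k,0},\beta_{k,1}$ supported in them. Choose a smooth $[0,1]$-valued function $\Theta_k(z_{\mathrm{pa}_k})$ that equals $\theta_k(1\mid b_{\mathrm{pa}_k})$ on each box $\prod_{l\in\mathrm{pa}_k}J_{l,b_l}$. Put

$$q_k=\Theta_k\beta_{k,1}+(1-\Theta_k)\beta_{k,0}.$$

Under $\prod_kq_k$, each $z_k$ is an independently blurred copy of a bit, from which the bit can be read off. So this distribution is faithful to $\mathcal H$.

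Now use the conditionals $(1-t)p_k+tq_k$. At a fixed point, an independence identity $p_{UVW}\,p_W=p_{UW}\,p_{VW}$ between marginal densities is polynomial in $t$. If $W$ does not $d$-separate $U$ and $V$, the identity fails at some point for $t=1$. It then fails there for all but finitely many $t$. There are finitely many triples, so arbitrarily small $t>0$ give faithful models.

For the last claim, truncate each $\rho_k$, spread the removed mass uniformly in $u_k$, and mix with a small multiple of the constant $1$. This approximates any rough model by bounded ones, and these are Markov to the complete DAG. ∎

For a shuffle $h$, put $r^h_k=r_k\circ h^{-1}$. This is a rough model. A change of variables shows that its solution, evaluated at $h(e)$, is $z^h$.

**Lemma 5 (Realization).** *Let $\Phi$ be a diffeomorphism of $Q$ that equals a shuffle $h$ outside a set of measure $\zeta$. Take faithful mechanisms with solution $s'$, and put $\gamma=\max_k\|r'_k-r_k^h\|_1$. With $\pi'=\pi$ and $g'=g\circ s\circ\Phi^{-1}\circ s'^{-1}$, they form an LCM with $\varphi=\Phi$ and*

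$$d(\mathcal M,\mathcal M')\le2\omega(\zeta)+\gamma,\qquad P(I'\ne I)\le2\omega(\zeta),\qquad\mathbb E|z'_k-z^h_k|\le\zeta+\gamma.$$

*Proof.* Under $P$, the pair $(\Phi(e),\Phi(\tilde e))$ equals $(h(e),h(\tilde e))$ outside an event of probability $\zeta+\omega(\zeta)$. Whenever they are equal, $I'=I$.

The shuffle is elementwise and measure preserving. So $h(e)$ is uniform, and given $I=k$, the point $h(\tilde e)$ is obtained from it by resampling coordinate $k$ from $r^h_k$. Under $P'$, the pair $(e',\tilde e')$ is generated in the same way with $r'_k$. This gives the first two bounds.

For the third, note that $z'=s'(\Phi(e))$, and that integrating in $u_k$ gives $\|s'_k-s^{r^h}_k\|_1\le\gamma$. ∎

When $\zeta$ is small, the second bound shows that this model is already aligned.

### A.3 Proof of Theorem 1

*Part 1.* The shuffle $h$ permutes $m^n$ congruent cubes. Lemma 3 makes $\zeta$ arbitrarily small, and Lemma 4 makes $\gamma$ arbitrarily small. Apply Lemma 5.

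*Part 2.* Take $a_j$ from Lemma 1. Let $h_j$ sort the $m$ subintervals by the value of $a_j$ at their midpoints. The function $a_j$ is continuous and is injective on $E_j$. Hence almost every pair in $E_j^2$ is ordered in the same way by $a_j$ and $h_j$ once $m$ is large. So $\operatorname{inv}(a_j,h_j)\le C\varepsilon$ for large $m$, and Lemma 2 gives the bound on the causal variables.

For the noise, we have $h_j(t')=\int\mathbf 1[h_j(t)<h_j(t')]\,dt$. By (5), the corresponding integral for $a_j$ is within $C\varepsilon$ of $a_j(t')$. Thus $\|a_j-h_j\|_1\le C\varepsilon$. Since $e'_j=a_j(e_j)$ on $\Omega$, the claim follows. ∎

### A.4 Proof of Theorem 2

Part 1 is Lemma 1. Below we use that, by faithfulness, each mechanism depends on each of its parents.

**Step 1: Variables (part 2).** If $j$ has no parents, then every $z^h_j$ is a function of $e_j$, and hence of $z_j$. Theorem 1 gives $\operatorname{err}_j\le2\omega(C\varepsilon)$.

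If $j$ has a parent, then $f_j(c;\cdot)$ is nonconstant for some rational $c$. Cut the $j$-th noise axis at $c$ and leave the others unchanged. Then $z_j^h$ is given by (2), and $z^h_k=z_k$ for $k\neq j$. Since $z$ has a positive density on $Q$, none of these variables is almost surely a function of $z_j$. The functions of $z_j$ form a closed subspace of $L^1$. So $\operatorname{err}_j$ has a positive limit along the models from part 1 of Theorem 1.

**Step 2: Convergence of density ratios.** For parts 3 and 4, consider a sequence of aligned models $\mathcal M'$ with $d(\mathcal M,\mathcal M')\to0$. There are finitely many DAGs, so we may assume that they share a graph $\mathcal H$. We must show that $\mathcal H$ contains the relation in question.

Let $p,p'$ be the laws of $x$ and let $w=dp'/dp$, so that $w\to1$ in $L^1(p)$. Relative to $p$, the measures $P(\tilde x\in\cdot\,,I=k)$ and $P'(\tilde x\in\cdot\,,I'=k)$ have the densities $\pi_kr_k$ and $\pi'_k\,(r'_k\circ\varphi)\,w$. By Lemma 1, their difference tends to zero in $L^1(p)$. Consequently

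$$r'_k\circ\varphi\to r_k\quad\text{and}\quad r'_k\circ a\to r_k\qquad\text{in measure},\tag{6}$$

where $a=(a_1,\dots,a_n)$ acts elementwise.

**Step 3: Ancestry (part 3).** Let $i\to j$ be an edge of $\mathcal G$ with no other directed path from $i$ to $j$. Varying $e_i$ alone moves $z_i$ over $(0,1)$ and fixes the other parents of $j$. So $s_j$ depends on $e_i$, and hence so does the continuous function $r_j$.

If $i$ were not an ancestor of $j$ in $\mathcal H$, then no $r'_j\circ a$ would depend on $e_i$, contradicting (6). Every ancestor relation of $\mathcal G$ is a concatenation of such edges, so it holds in $\mathcal H$.

**Step 4: Edges that survive (part 4).** Suppose that the edge $i\to j$ of $\mathcal G$ is missing from $\mathcal H$. Let $B$ be the set of ancestors of $i$ in $\mathcal H$. By Step 3, both $B$ and $B\cup\{i\}$ are closed under taking ancestors in either graph, and neither contains $j$. On each of these two sets, the noise variables and the causal variables of a model determine each other.

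Define the probability measures

$$dR=\prod_kr_k\,dp,\qquad dR'=\prod_k(r'_k\circ\varphi)\,dp'.$$

The products are the Jacobian determinants of the solutions. So $z$ is uniform under $R$, and $z'$ is uniform under $R'$. By (6) and Scheffé's lemma, $R'\to R$ in total variation. In particular, both give $\Omega$ probability tending to one.

The variable $e'_j$ is a function of $z'_j$ and its parents in $\mathcal H$, which do not include $z'_i$. Under $R'$, it is therefore independent of $z'_i$ given $z'_B$. Equivalently, it is independent of $e'_i$ given $e'_B$.

To transfer this statement to $R$, fix $c$ and put

$$Y=\mathbf 1[e_j\le c],\qquad T(e_B,e_i)=\mathbb E_R[Y\mid e_B,e_i]-\mathbb E_R[Y\mid e_B].$$

Let $b_l$ be a Borel extension of the inverse of $a_l|_{E_l}$. Put $Y'=\mathbf 1[b_j(e'_j)\le c]$ and $F(e'_B)=\mathbb E_{R'}[Y'\mid e'_B]$, with values in $[0,1]$. Conditional independence gives

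$$\mathbb E_{R'}\big[(Y'-F(e'_B))\;T(b_B(e'_B),b_i(e'_i))\big]=0.$$

All factors are bounded by one, and on $\Omega$ we have $e'=a(e)$ and $e=b(e')$. Hence

$$\mathbb E_R\big[(Y-F(a_B(e_B)))\,T\big]\to0.$$

But $T$ is orthogonal to every function of $e_B$, so this expression always equals $\mathbb E_RT^2$. Thus $T=0$, and $R(e_j\le c\mid z_B,z_i)$ does not depend on $z_i$.

The event $e_j\le c$ is the event $z_j\le f_j(c;z_{\mathrm{pa}_j})$, and $z$ is uniform under $R$. Averaging the conditional probability over $z_{B\setminus\mathrm{anc}_i}$ therefore gives exactly (3). By continuity, (3) does not depend on $z_i$. This proves the criterion. If all other parents of $j$ are ancestors of $i$, then (3) is $f_j$ itself, which does depend on $z_i$.

**Step 5: Edges that can be erased (part 5).** Let $k\ne i$ be a parent of $j$ that is not an ancestor of $i$. Choose a topological order with $i<k<j$.

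We first construct the true model. Apply Step 2 of the proof of Lemma 4 to the given graph, starting from uniform conditionals. Choose the intervals so that the four sets $J_{i,b}+J_{k,b'}$ are disjoint modulo $1$. Then $\Theta_j$ can be chosen to depend on $(z_i,z_k)$ only through $z_i+z_k\bmod1$. With any decoder and any positive $\pi$, we obtain a faithful LCM whose conditionals are smooth and positive on the closed cube, and in which

$$f_j(e_j;z_{\mathrm{pa}_j})=F_j(e_j;\,z_i+z_k,\,z_O),\qquad O=\mathrm{pa}_j\setminus\{i,k\}.$$

Here $F_j$ is $1$-periodic in its second argument.

Next we unroll the $k$-th noise axis. For $N\ge4$, let $W_N$ replace $u_k$ by $Nu_k\bmod1$, and define the rough model $\rho^*=r\circ W_N$. It is a limit of shuffled models $r^h$. Indeed, divide the $k$-th axis into $Nm$ intervals, and let $h_k^{-1}$ send interval number $\alpha m+\beta$ to interval number $\beta N+\alpha$, for $0\le\alpha<N$ and $0\le\beta<m$. Leave the other axes unchanged. Then $|h^{-1}(u)-W_Nu|\le1/m$, so $r^h\to\rho^*$ in $L^1$ as $m\to\infty$.

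Finally, we store $z_i+z_k$ in the fine digits of the $k$-th variable. For $y\in[0,1]$, let $\tau(\cdot\,;y)$ be the increasing bijection of $[0,1]$ that equals $t+y/N$ on $[1/N,\,1-2/N]$ and is linear on the two remaining intervals. Its slopes lie in $[\frac12,2]$. Writing $z=s(W_Nu)$, define

$$\hat s_k(u)=\tau\Big(\frac{\lfloor Nu_k\rfloor+z_k}{N};\,z_i\Big),\qquad\hat s_j(u)=F_j\big(u_j;\,N\hat s_k(u),\,z_O\big),$$

and $\hat s_l(u)=z_l$ for $l\ne j,k$. This is the solution of a rough model $\hat\rho_l=\partial\hat s_l/\partial u_l$, which is bounded uniformly in $N$. Its $j$-th mechanism uses only the variables $\hat s_k$ and $\hat s_O$. So it is Markov to the complete DAG with the edge $i\to j$ removed.

For $u_k\in(1/N,\,1-2/N)$ we have $\partial_t\tau=1$ and $N\hat s_k=z_i+z_k\bmod1$. So $\hat\rho=\rho^*$ almost everywhere on that set, and $\|\hat\rho_l-\rho^*_l\|_1=O(1/N)$ for every $l$.

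Choose $N$ large, then $m$ large, and smooth $\hat\rho$ by Lemma 4. This gives faithful mechanisms without the edge $i\to j$ whose $r'$ is arbitrarily close to $r^h$ for some shuffle $h$. Lemmas 3 and 5 turn them into aligned LCMs arbitrarily close to $\mathcal M$. ∎

### A.5 Proof of Theorem 3

**Step 1: Upper bound.** The function $a_j$ of Lemma 1 is $L$-Lipschitz. So the image of $(0,1)\setminus E_j$ lies in a Borel set $Z$ of measure at most $CL\varepsilon$. Call $t$ *simple* if $a_j(t)\notin Z$. By (5), the points that are not simple have measure at most $CL\varepsilon$.

A simple point is the only preimage of its value. By continuity, $a_j-a_j(t)$ has a constant sign on each side of such a point. Apart from at most two global extrema, the two signs differ, so $a_j$ crosses the level either upwards or downwards. All crossings have the same direction: for two of them, $t<t'$, the sign of $a_j(t')-a_j(t)$ determines both.

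Let $b(t)=t$ if the crossings are upwards, and $b(t)=-t$ otherwise. Then $a_j$ and $b$ order a pair in the same way whenever at least one of its points is a crossing. Hence $\operatorname{inv}(a_j,b)\le CL^2\varepsilon^2$. Since $z^b_j$ is $z_j$ or $1-z_j$, Lemma 2 proves part 1. The upper bound in part 2 follows from $\omega(\delta)\le K\delta$ and $\operatorname{err}_j\le1$.

For the lower bounds we change only the $j$-th variable. Each $z_k$ with $k\ne j$ is at a fixed positive distance from the functions of $z_j$, so the minimum over $k$ in $\operatorname{err}_j$ affects only constants. The smoothing error from Lemma 4 can be made arbitrarily small without changing $\varphi$.

**Step 2: The term $\varepsilon$.** Let $\Phi$ and $h$ be the identity, and replace $r_j$ by $(1-t)r_j+t$ with $t=\varepsilon/4$. This changes $r_j$ by at most $\varepsilon/2$ in $L^1$. After smoothing, Lemma 5 gives a model in $\mathcal N(\varepsilon,1)$.

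Before smoothing, the $j$-th variable is $(1-t)z_j+te_j$. Its distance from the functions of $z_j$ is $t$ times that of $e_j$. The latter is a positive constant, because $e_j=f_j^{-1}(z_j;z_{\mathrm{pa}_j})$ depends on a parent. So the supremum is at least a constant times $\varepsilon$.

**Step 3: The term $L^2\varepsilon^2$.** Let $C_0$ be the constant of Lemma 3 for swapping two adjacent cubes. If $L<2C_0$, then $L^2\varepsilon^2\le4C_0^2\varepsilon$ and Step 2 suffices. Otherwise put $\eta=C_0/L$.

Fix $c$ such that $f_j(c;\cdot)$ is nonconstant, and let $c_m$ be a nearest multiple of $1/m$. Let $h$ swap the two intervals of length $1/m$ adjacent to $c_m$ on the $j$-th axis. Tile the slab $\{|e_j-c_m|<1/m\}$ by boxes made of two such cubes. Apply Lemma 3 in each box, and extend by the identity. The resulting $\Phi$ and its inverse are $L$-Lipschitz, and $\Phi=h$ outside a set of measure $2n\eta/m$. By Lemmas 4 and 5, we obtain a model in $\mathcal N(\varepsilon,L)$ if

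$$m=\max\big\{m_0,\ \lceil8KnC_0/(L\varepsilon)\rceil\big\},$$

where $m_0$ is a sufficiently large constant depending only on $\mathcal M$.

Regard $D=z^h_j-z_j$ as a function of $z$. It vanishes outside the slab. Inside, $|D|$ is the $r_j$-mass of the other interval, so $|D|\ge1/(Km)$.

Choose two sets $U,V$ of values of $z_{\setminus j}$, of equal measure $v>0$, on which the values of $f_j(c;\cdot)$ are a positive distance apart. For fixed $z_{\setminus j}=y$, the slab corresponds to an interval of $z_j$ of length at least $2/(Km)$ that lies within $2K/m$ of $f_j(c;y)$. For $m\ge m_0$, the intervals belonging to $y\in U$ and $y'\in V$ are disjoint. So for every measurable $\phi$,

$$\int_0^1\big(|D(t,y)-\phi(t)|+|D(t,y')-\phi(t)|\big)\,dt\ \ge\ \frac{2}{K^2m^2}.$$

Average over $y\in U$ and $y'\in V$. Since the density of $z$ is at least $K^{-n}$, we get

$$\inf_\phi\mathbb E|z_j^h-\phi(z_j)|=\inf_\phi\mathbb E|D-\phi(z_j)|\ge2vK^{-n-2}m^{-2}.$$

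This is at least a constant times $\min\{1,L^2\varepsilon^2\}$. Together with Step 2, it proves the lower bound. ∎

## B Limitations & generalization

**Choice of distance.** Total variation is a strong distance. Our negative results therefore also hold for weaker distances, and after any common observation noise is added. Our positive results require closeness in total variation, and we have stated them for models with the same number of variables and the same data manifold.

**Known targets or graph.** Observing the targets does not stabilize the causal variables, since the proof of Lemma 5 gives the same bound for the law of $(x,\tilde x,I)$. Knowing the graph is not enough either. Suppose that $1/K\le r_k\le K$ for all $k$, and that $j$ has parents but no children. Cutting the $j$-th axis changes only the conditional of that variable given its parents. Lemma 4 then provides competitors with the true graph.

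**Edges of a given model.** Parts 4 and 5 of Theorem 2 settle which edges are stable for all mechanisms on a graph. For a fixed model, condition (3) is sufficient, and we have not shown it to be necessary. An edge can be erased only if its effect averages out in (3). The instability of the variables requires no such coincidence.

**Unbounded density ratios.** Theorems 1 and 2 and the first part of Theorem 3 hold for every LCM in Definition 1. The exact rate in the second part assumes density ratios bounded above and below. We have not determined the exact rate for other tails.
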